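# Parametric Minimum-Cost Flows with Strictly Convex Piecewise Quadratic Costs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Klimm and Warode that minimum-cost flows with separable, strictly convex, piecewise quadratic costs can be computed for all nonnegative multiples of a demand vector in output-polynomial time. For one commodity and homogeneous costs, one matrix inversion and one rank 1 update per breakpoint suffice. As in the original proof, every change of linear region counts as a breakpoint. A change of parameter removes the singular systems caused by directions, capacities, and jumps in the marginal costs. Degenerate and multi-commodity instances with rational data are solved by a second algorithm, which takes at most twice as many polynomial-time steps as the shortest possible output has pieces. Nonhomogeneous costs add a polynomial-time initialization.

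**Keywords:** parametric flow • parametric quadratic program • graph Laplacian • least-index rule

## 1. Introduction

Consider a directed graph $G=(V,E)$ with $n$ vertices, $m$ edges, and incidence matrix $\mathbf\Gamma$. The cost $F_e$ of an edge $e$ is continuous, strictly convex, and piecewise quadratic on a closed interval of positive length, and it is $+\infty$ elsewhere. The interval may be unbounded, and it expresses the direction and the capacities of the edge. The marginal costs may jump. For a demand vector $\mathbf q$ whose entries sum to zero, the task is to solve

$$\min \sum_{e\in E}F_e(x_e)\quad\text{s.t.}\quad \mathbf\Gamma\mathbf x=\lambda\mathbf q \tag{1}$$

for all $\lambda\ge0$ at once. With $k$ commodities, the problem is

$$\min \sum_{e\in E}F_e(z_e)\quad\text{s.t.}\quad \mathbf z=\sum_{j=1}^k\mathbf x_j,\qquad \mathbf\Gamma\mathbf x_j=\lambda\mathbf q_j,\quad \mathbf x_j\ge\mathbf 0\quad(j=1,\dots,k). \tag{2}$$

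The costs are *homogeneous* if $0\in\partial F_e(0)$ for every edge.

Klimm and Warode [12, theorems 7 and 11] bound the time needed to compute the optimal flows and vertex potentials in terms of the number $L$ of breakpoints of the output. For (1) with homogeneous costs, their bounds are $\mathcal O(n^{2.375}+n^2L)$ on nondegenerate instances and $\mathcal O(n^{2.375}+\mathrm{poly}(n)L)$ on degenerate ones. For (2), the bound is $\mathcal O(\mathrm{poly}(n,k)L)$. The polynomials also depend on the encoding length of the data (see the proof of [12, theorem 6]).

### 1.1. Our Results

We reprove these bounds in the following form. Both statements are for homogeneous costs. Other costs add one term that is polynomial in the input length.

- **Theorem 1.** Problem (1) can be solved with $\mathcal O(n^{2.375}+n^2L)$ arithmetic operations, where $L$ is the number of linear regions that the computed curve passes through.
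- **Theorem 2.** For rational data with at most $B$ bits per number, problems (1) and (2) can be solved in time $\mathrm{poly}(n,k,B)\,L^*$, whether or not they are degenerate. Here $L^*$ is the least number of pieces in any correct output.

The count in Theorem 1 is the one used in the proof of [12, theorem 7(i)]. It can exceed the number of bends of the curve, because a region may be touched in a single point. Section 5.3 bounds the excess on nondegenerate instances and shows that the original algorithm incurs it as well.

Two ideas shorten the proof. First, we follow the curve in the parameter $\lambda+\mathbf q^\top\boldsymbol\pi$, where $\boldsymbol\pi$ is the potential. This replaces the Laplacian $\mathbf L$ by $\mathbf L+\mathbf q\mathbf q^\top$, which no pivot can make singular. Second, for Theorem 2 we never compute a direction at a degenerate point. We solve the problem just beyond that point and extend the result by linear programming. Table 1 shows what these arguments replace. No result of [12] is used.

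**Table 1.** Comparison of the two proofs.

| Difficulty | Treatment in [12] | Treatment here |
|---|---|---|
| Singular Laplacians | Jumps, rank 2 updates, and orientation of cuts (theorem 4(ii)–(iii), lemmas 8 and 9) | An ordinary pivot (Lemma 5) |
| Ties between edges | A perturbed curve and a lexicographic rule (lemmas 4–6, theorem 3) | The least-index rule (Lemmas 6 and 7) |
| Degenerate and multi-commodity steps | A direction program and its optimality conditions (theorem 6, lemma 11) | A face property of regions (Lemmas 2 and 9) |

### 1.2. Related Work

The closest work is that of Klimm and Warode [11, 12]. We keep their regions, their main loop, and their way of finding a first region. Path following in piecewise linear networks goes back to Katzenelson [9], and the rank 1 relation between adjacent regions appears in Fujisawa and Kuh [7]. Ohtsuki et al. [18] continue such paths through singular regions. Minty [15] describes edges by monotone curves, and our parameter is his parametrization of a monotone relation by the sum of its coordinates [16].

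The least-index rule is due to Murty [17] and Bland [3]. Our termination proof is the largest-index argument in the form used for quadratic programs by Klafszky and Terlaky [10]. Pivoting through degenerate points of parametric programs is studied by Gärtner et al. [8] and in the recent preprint [6].

Adler and Monteiro [1] solve degenerate parametric linear programs with polynomial work per breakpoint. Berkelaar et al. [2] work with optimal sets and partitions in place of bases, also for quadratic programs. Our use of relative interior points comes from this approach. For the Lasso, Bringmann et al. [4] prove termination with an interpolation property that corresponds to the convexity of our regions. The individual tools are thus known, and our contribution is the short proof assembled from them.

## 2. Preliminaries

We assume that $G$ is weakly connected and has no parallel edges, so that $m\le n^2$. Each $F_e$ has finitely many quadratic parts. We write both problems as

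$$\min\sum_i F_i(x_i)\quad\text{s.t.}\quad \mathbf A\mathbf x=\lambda\mathbf q. \tag{3}$$

For (1), we obtain $\mathbf A$ and $\mathbf q$ by deleting the redundant row of a root vertex $r$, whose potential is fixed at zero. For (2), the vector $\mathbf x$ lists all $z_e$ and all $x_{e,j}$, and the cost of $x_{e,j}$ is zero on $[0,\infty)$ and $+\infty$ elsewhere. The *total flow* $\mathbf z$ in (1) is $\mathbf x$ itself. The feasible values $\lambda\ge0$ form a closed interval $\Lambda$.

The *characteristic* of variable $i$ is the nondecreasing polygonal line $C_i=\{(x,y): y\in\partial F_i(x)\}$. We call its maximal straight parts *segments*. They are closed, and consecutive segments meet in a *corner*. For a vector $\boldsymbol\pi$ of potentials, put $y_i=\mathbf a_i^\top\boldsymbol\pi$, where $\mathbf a_i$ is column $i$ of $\mathbf A$. Define

$$\mathcal S=\{(\lambda,\mathbf x,\boldsymbol\pi):\ \lambda\ge0,\ \mathbf A\mathbf x=\lambda\mathbf q,\ (x_i,y_i)\in C_i\text{ for all }i\},$$

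and let $\mathcal S(\lambda)$ be the set of its points with first coordinate $\lambda$.

**Lemma 1.** *For $\lambda\in\Lambda$, the optimal total flow is unique and $\mathcal S(\lambda)\ne\emptyset$. If $(\lambda,\mathbf x^0,\boldsymbol\pi^0)\in\mathcal S$, then $\mathbf x$ is optimal if and only if $(\lambda,\mathbf x,\boldsymbol\pi^0)\in\mathcal S$. Consequently,*

$$\mathcal S(\lambda)=\{\lambda\}\times\{\mathbf x:(\lambda,\mathbf x,\boldsymbol\pi^0)\in\mathcal S\}\times\{\boldsymbol\pi:(\lambda,\mathbf x^0,\boldsymbol\pi)\in\mathcal S\}, \tag{4}$$

*and this set is a polyhedron.*

**Proof.** The feasible total flows form a polyhedron on which the objective is continuous, coercive, and strictly convex. Hence there is a unique minimizer. Extend each $F_i$ to a finite convex function and regard its domain as a constraint. A minimizer of a finite convex function under affine constraints has Karush–Kuhn–Tucker multipliers (Rockafellar [19, section 28]), so $\mathcal S(\lambda)\neq\emptyset$.

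For feasible $\mathbf x$, we have $\mathbf A(\mathbf x-\mathbf x^0)=\mathbf 0$ and therefore

$$\sum_iF_i(x_i)-\sum_iF_i(x_i^0)=\sum_i\big[F_i(x_i)-F_i(x_i^0)-y_i^0(x_i-x_i^0)\big].$$

Each bracket is nonnegative, and it vanishes exactly when $y_i^0\in\partial F_i(x_i)$. This proves the second claim. Applying that claim to every point of $\mathcal S(\lambda)$ gives (4). The factors in (4) are polyhedra because horizontal and vertical lines meet $C_i$ in closed intervals. □

Let $\mathbf t$ be a choice of one segment $t_i$ of each characteristic. Its *region* is the polyhedron

$$R_{\mathbf t}=\{(\lambda,\mathbf x,\boldsymbol\pi):\ \lambda\ge0,\ \mathbf A\mathbf x=\lambda\mathbf q,\ (x_i,y_i)\in t_i\text{ for all }i\}.$$

The set $\mathcal S$ is the union of the finitely many regions, and they behave like its faces.

**Lemma 2.** *If $R_{\mathbf t}$ contains a relative interior point $\mathbf p$ of a convex set $Q\subseteq\mathcal S$, then $Q\subseteq R_{\mathbf t}$.*

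**Proof.** The image of $Q$ under the linear map $(\lambda,\mathbf x,\boldsymbol\pi)\mapsto(x_i,y_i)$ is a convex subset of $C_i$, so it lies in one segment. If the image is a single point, it lies in $t_i$. Otherwise, the image of $\mathbf p$ is an inner point of it and hence not a corner. The segment must then be $t_i$. □

### 2.1. Problem Statement and Tools

A *piece* is a point, a closed line segment, or a closed ray contained in $\mathcal S$. The *range* of a subset of $\mathcal S$ is its projection to the $\lambda$-axis.

> **Parametric Mincost Flow**
>
> Given: an instance of (1) or (2).
>
> Find: a *solution curve*, that is, a finite list of pieces whose ranges cover $\Lambda$.

By Lemma 1, a solution curve gives optimal flows and potentials as piecewise affine functions of $\lambda$. The characteristics are stored as ordered lists. As in [12], the bounds omit the time for reading these lists and locating the starting point in them.

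We use the following standard facts.

**(F1)** A symmetric positive definite $n\times n$ matrix can be inverted with $\mathcal O(n^{2.375})$ arithmetic operations (Cormen et al. [5, chapter 28], Le Gall [14]).

**(F2)** If $\mathbf M$ and $\mathbf M+\delta\mathbf a\mathbf a^\top$ are nonsingular, the inverse of the second is obtained from the inverse of the first with $\mathcal O(n^2)$ operations (Sherman and Morrison [21]).

**(F3)** Rational linear programs and convex quadratic programs can be solved exactly in polynomial time (Schrijver [20], Kozlov et al. [13]). For an unbounded linear program, one obtains an improving ray. A finite optimal value of a linear program has polynomial encoding length [20, chapter 10].

Fact (F3) also yields a relative interior point of a nonempty polyhedron. For each inequality, maximize the minimum of its slack and $1$, and then average the maximizers.

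### 2.2. Outline

Sections 3 and 4 present the two algorithms. Both receive a *starting point* in $\mathcal S(\min\Lambda)$. Section 5 supplies this point and derives the running times.

## 3. Single-Commodity Flows

### 3.1. Structure of Parametric Flows

In problem (1), no segment is horizontal. Segment $t_e$ is therefore given by an equation $x_e=c_ey_e+b_e$ with $c_e\ge0$, together with bounds on $y_e$. It is *vertical* if $c_e=0$ and *sloped* otherwise. At least one of the two segments at a corner is sloped. Define

$$\sigma=\lambda+\mathbf q^\top\boldsymbol\pi,\qquad \mathbf L_{\mathbf t}=\sum_{e\in E}c_e\mathbf a_e\mathbf a_e^\top,\qquad \mathbf M_{\mathbf t}=\mathbf L_{\mathbf t}+\mathbf q\mathbf q^\top .$$

Both matrices are positive semidefinite. We call $R_{\mathbf t}$ *regular* if $\mathbf M_{\mathbf t}$ is nonsingular. In that case, put

$$\Delta\boldsymbol\pi=\mathbf M_{\mathbf t}^{-1}\mathbf q,\qquad d_e=\mathbf a_e^\top\Delta\boldsymbol\pi,\qquad \Delta x_e=c_ed_e,\qquad \Delta\lambda=1-\mathbf q^\top\Delta\boldsymbol\pi .$$

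Primes mark the same quantities for a second region $R_{\mathbf t'}$.

**Lemma 3.** *The equations of a regular region define a line with direction $\boldsymbol\Delta=(\Delta\lambda,\Delta\mathbf x,\Delta\boldsymbol\pi)$. Along $\boldsymbol\Delta$, the value $\sigma$ increases at rate one and $\lambda$ does not decrease.*

**Proof.** Substituting $x_e=c_ey_e+b_e$ and $\lambda=\sigma-\mathbf q^\top\boldsymbol\pi$ turns $\mathbf A\mathbf x=\lambda\mathbf q$ into $\mathbf M_{\mathbf t}\boldsymbol\pi=\sigma\mathbf q-\mathbf A\mathbf b$. There is thus exactly one solution for each $\sigma$, and its derivative is $\boldsymbol\Delta$. Finally, $\mathbf q^\top\Delta\boldsymbol\pi=\Delta\boldsymbol\pi^\top\mathbf M_{\mathbf t}\Delta\boldsymbol\pi\ge(\mathbf q^\top\Delta\boldsymbol\pi)^2$ implies $\Delta\lambda\ge0$. □

### 3.2. The Pivoting Algorithm

An edge $e$ *blocks* at a point of a regular region if $(x_e,y_e)$ is the upper end of $t_e$ and $d_e>0$, or the lower end and $d_e<0$. By Lemma 3, a move along $\boldsymbol\Delta$ stays in the region until an edge blocks. To *pivot* on a blocking edge is to replace $t_e$ by the other segment at that corner. Number the edges arbitrarily.

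**Algorithm 1** (Pivoting)

Input: an instance of (1) and a starting point. Output: a solution curve.

1. Find a starting point in a regular region $R_{\mathbf t}$ by Lemma 4, and invert $\mathbf M_{\mathbf t}$.
2. Move along $\boldsymbol\Delta$ until an edge blocks, and output the piece traversed. If no edge ever blocks, output the ray and stop.
3. Pivot on the blocking edge of least index, update $\mathbf M_{\mathbf t}^{-1}$, and return to step 2.

#### 3.2.1. Initialization

The following procedure is essentially that of [12, theorem 4(i)].

**Lemma 4.** *With $\mathcal O(n^2)$ operations, the potentials of a point of $\mathcal S$ can be changed so that the point lies in a known regular region.*

**Proof.** For fixed $\lambda$ and $\mathbf x$, the only constraints are $y_e\in\partial F_e(x_e)$. Each of these closed intervals has a finite end, because the domain of $F_e$ has positive length. At such an end, $(x_e,y_e)$ lies on a sloped segment.

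Start with $U=\{r\}$. While $U\ne V$, shift all potentials outside $U$ by a common amount, up or down, until the first edge $e$ between $U$ and $V\setminus U$ is at an end of its interval. Let $t_e$ be a sloped segment there, and add the outer endpoint of $e$ to $U$. Later shifts leave $y_e$ unchanged. At the end, give each remaining edge any segment that contains $(x_e,y_e)$. The selected edges form a spanning tree with $c_e>0$, so $\mathbf L_{\mathbf t}$ and $\mathbf M_{\mathbf t}$ are positive definite.

To implement this, store for each vertex outside $U$ the interval of accumulated shifts that its edges to $U$ allow. Each round intersects these intervals and updates them for the edges at the new vertex. This takes $\mathcal O(n)$ operations. □

#### 3.2.2. Pivoting

The next lemma is the reason why vertical segments need no separate treatment.

**Lemma 5.** *A pivot leads from a regular region to a regular region.*

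**Proof.** A pivot on $e$ has $d_e\ne0$ and gives $\mathbf M_{\mathbf t'}=\mathbf M_{\mathbf t}+\delta\mathbf a_e\mathbf a_e^\top$ with $\delta=c'_e-c_e$. Suppose that $\mathbf M_{\mathbf t'}\mathbf w=\mathbf 0$. From $0=\mathbf w^\top\mathbf M_{\mathbf t'}\mathbf w\ge(\mathbf q^\top\mathbf w)^2$, we get $\mathbf q^\top\mathbf w=0$. Hence

$$0=\Delta\boldsymbol\pi^\top\mathbf M_{\mathbf t'}\mathbf w=\mathbf q^\top\mathbf w+d_e\,\delta\,\mathbf a_e^\top\mathbf w=d_e\,\delta\,\mathbf a_e^\top\mathbf w .$$

Thus $\delta\,\mathbf a_e^\top\mathbf w=0$. It follows that $\mathbf M_{\mathbf t}\mathbf w=\mathbf M_{\mathbf t'}\mathbf w=\mathbf 0$, and so $\mathbf w=\mathbf 0$. □

#### 3.2.3. Termination

**Lemma 6.** *Let $R_{\mathbf t}$ and $R_{\mathbf t'}$ be regular, and suppose that $d_ed'_e\le0$ for every edge with $t_e\ne t'_e$. Then $c_ed_e=c'_ed'_e=0$ for each of these edges.*

**Proof.** Multiply $\mathbf M_{\mathbf t}\Delta\boldsymbol\pi-\mathbf M_{\mathbf t'}\Delta\boldsymbol\pi'=\mathbf 0$ by $(\Delta\boldsymbol\pi-\Delta\boldsymbol\pi')^\top$ to obtain

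$$(\Delta\lambda-\Delta\lambda')^2+\sum_{e\in E}(d_e-d'_e)(c_ed_e-c'_ed'_e)=0 .$$

The term of $e$ equals $c_e(d_e-d_e')^2$ if $t_e=t'_e$, and it is at least $c_ed_e^2+c'_e(d'_e)^2$ otherwise. All terms are nonnegative, so all of them vanish. □

Suppose that a point lies in both regions and $t_e\ne t'_e$. Then $e$ sits at the corner between these two segments. The definition of blocking shows that, at this point,

$$e\text{ blocks in both regions or in neither}\quad\Longrightarrow\quad d_ed'_e\le0. \tag{5}$$

**Lemma 7.** *Algorithm 1 uses no $\mathbf t$ twice, and it outputs a solution curve.*

**Proof.** Suppose that some $\mathbf t$ recurs. A region is left at its point of largest $\sigma$, and $\sigma$ increases whenever the algorithm moves. Hence all pivots between the two occurrences take place at one point.

Let $e$ have the largest index among the edges pivoted in this cycle. It is pivoted across its corner in both directions, so it blocks in two regions $R_{\mathbf t}$ and $R_{\mathbf t'}$ of the cycle with $t_e\ne t'_e$, and it is chosen in both. Any other edge $g$ with $t_g\ne t'_g$ is also pivoted in the cycle. It has a smaller index than $e$, so it blocks in neither region. By (5) and Lemma 6, $c_ed_e=c'_ed'_e=0$. Since $d_e,d'_e\ne0$, both segments at the corner are vertical, which is impossible.

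The algorithm therefore stops. Its output is a connected curve in $\mathcal S$ that starts at $\min\Lambda$ and ends with a ray. If $\lambda$ is unbounded on the ray, then $\Lambda$ is covered. Otherwise, $\lambda$ is constant on the ray and $\mathbf q^\top\boldsymbol\pi\to\infty$. For any $(\bar\lambda,\bar{\mathbf x},\bar{\boldsymbol\pi})\in\mathcal S$, monotonicity of the characteristics gives

$$(\lambda-\bar\lambda)\,\mathbf q^\top(\boldsymbol\pi-\bar{\boldsymbol\pi})=\sum_{e\in E}(x_e-\bar x_e)(y_e-\bar y_e)\ge0 .$$

Far along the ray, this forces $\bar\lambda\le\lambda$. Hence $\lambda=\max\Lambda$. □

## 4. Degenerate and Multi-Commodity Flows

Algorithm 1 may pivot many times at one point. The algorithm of this section advances in every step, and it applies to both (1) and (2). Assume that the data are rational with at most $B$ bits per number, and put $k=1$ for (1).

The range $I_{\mathbf t}$ of a region is a closed interval, and $\Lambda$ is the union of these ranges. Call their finite endpoints *critical*. A critical value is the optimal value of a linear program of size $\mathrm{poly}(n,k,B)$. By (F3), we can fix an integer $D$ of polynomial length that bounds the denominators of all critical values. Put $\varepsilon=1/(2D^2)$.

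**Lemma 8.** *Let $\lambda$ be critical and $\mu=\lambda+\varepsilon$. If $\mu\in I_{\mathbf t}$, then $\lambda\in I_{\mathbf t}$. If $\mu\notin\Lambda$, then $\lambda=\max\Lambda$.*

**Proof.** Distinct critical values differ by at least $1/D^2$, so none lies in $(\lambda,\mu]$. Apply this to $\min I_{\mathbf t}$ for the first claim and to $\max\Lambda$ for the second. □

**Algorithm 2** (Probing)

Input: an instance of (1) or (2) and a starting point. Output: a solution curve.

1. Output the starting point and make it the current point.
2. Let $\lambda$ be the parameter of the current point, and put $\mu=\lambda+\varepsilon$. If $\mu\notin\Lambda$, stop.
3. Compute a relative interior point of $\mathcal S(\mu)$, and choose any region $R_{\mathbf t}$ that contains it.
4. Find a point $\mathbf p\in R_{\mathbf t}$ with parameter $\lambda$, and maximize the parameter over $R_{\mathbf t}$. If it is unbounded, output an improving ray from $\mathbf p$ and stop. Otherwise, output the line segment from $\mathbf p$ to a maximizer, make that maximizer the current point, and return to step 2.

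The current parameter runs through an increasing sequence of critical values, so the algorithm stops. By Lemma 8, the point $\mathbf p$ exists and the output covers $\Lambda$. Let $L^*$ be the least number of pieces of any solution curve.

**Lemma 9.** *Step 3 is executed at most $2L^*$ times.*

**Proof.** Call the values $\mu$ used in step 3 *probes*. Let $Q$ be a piece of a shortest solution curve, and suppose that a probe $\mu$ lies in the interior of its range $J$. The set $\mathcal S(\mu)$ is convex by Lemma 1, so Lemma 2 gives $\mathcal S(\mu)\subseteq R_{\mathbf t}$. In particular, $R_{\mathbf t}$ contains the point of $Q$ with parameter $\mu$, which is a relative interior point of $Q$. Lemma 2 now gives $Q\subseteq R_{\mathbf t}$, so all later probes lie beyond $J$.

Of three probes in $J$, the middle one would be interior. Hence $J$ contains at most two probes, and $L^*$ such ranges cover $\Lambda$. □

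**Lemma 10.** *If the current point has length $\mathrm{poly}(n,k,B)$, an iteration takes time $\mathrm{poly}(n,k,B)$. The next current point has such a length regardless of the previous one.*

**Proof.** Let $\mathbf z$ be the current total flow. If $\mu\in\Lambda$, then by Lemma 8 one region contains points with parameters $\lambda$ and $\mu$. Optimal total flows are unique, so no breakpoint of $F_e$ lies strictly between $z_e$ and the optimal total flow on $e$ at $\mu$.

We may therefore write the new total flow as $z_e+\xi_e^+-\xi_e^-$, where $\xi_e^\pm\ge0$ is at most the distance to the next breakpoint in its direction. We set $\xi_e^\pm=0$ if that direction leaves the domain. Charge the cost

$$F_e(z_e+\xi_e^+)+F_e(z_e-\xi_e^-)-F_e(z_e).$$

By convexity, this is at least $F_e(z_e+\xi_e^+-\xi_e^-)$, with equality if one of the two variables is zero. Problem (3) at $\mu$ thus becomes a convex quadratic program of size $\mathrm{poly}(n,k,B)$. It is infeasible if $\mu\notin\Lambda$, and otherwise it yields an optimal $\mathbf x^0$.

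The linear system $\mathbf a_i^\top\boldsymbol\pi\in\partial F_i(x_i^0)$ then yields $\boldsymbol\pi^0$, and (4) describes $\mathcal S(\mu)$ explicitly. Steps 3 and 4 need only linear programs. The new segment of each edge is within a constant number of list positions of its old one. The next current point is computed from the description of $R_{\mathbf t}$ alone, which bounds its length. □

**Remark 1.** Commodity flows need not be unique, and they may jump between the pieces that Algorithm 2 outputs. The jumps can be removed without adding pieces. On an interval where the total flow is affine, interpolate linearly between any optimal flows at its ends. If the interval is unbounded, start from any optimal flow at its left end and use the direction of the final ray. The result is feasible and has the optimal total flow. By Lemma 1, the potentials remain valid.

## 5. Complexity of the Algorithms

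For homogeneous costs, the origin is a starting point. For other costs, a linear program finds $\min\Lambda$ or shows that $\Lambda$ is empty. An optimal flow at $\min\Lambda$ and its potentials are then found as in Lemma 10, now with one variable for every quadratic part of every $F_e$. This takes time polynomial in the input length, and so does the first iteration of Algorithm 2 from that point.

### 5.1. Single-Commodity Networks

**Theorem 1.** *For an instance of (1) with homogeneous costs, Algorithm 1 computes a solution curve with $\mathcal O(n^{2.375}+n^2L)$ arithmetic operations. Here $L$ is the number of pieces in the output, one for each region passed. Nonhomogeneous costs add a term polynomial in the length of the rational input.*

**Proof.** Lemmas 5 and 7 give correctness. Step 1 costs $\mathcal O(n^{2.375})$ by Lemma 4 and (F1). Each piece requires one matrix–vector product, one scan of the $m\le n^2$ edges, and at most one update (F2). Each of these costs $\mathcal O(n^2)$. □

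### 5.2. Degenerate and Multi-Commodity Networks

**Theorem 2.** *For an instance of (1) or (2) with homogeneous costs and rational data of at most $B$ bits per number, Algorithm 2 computes a solution curve in time $\mathrm{poly}(n,k,B)\,L^*$. Here $L^*$ is the least number of pieces of a solution curve. Nonhomogeneous costs add a term polynomial in the input length.*

**Proof.** Combine Lemmas 8, 9, and 10. □

Every correct output has at least $L^*$ pieces. Theorem 2 therefore implies [12, theorems 7(ii) and 11].

### 5.3. Counting Breakpoints

The proofs are now complete. This section relates $L$ and $L^*$ to other ways of counting breakpoints.

Call an instance of (1) *nondegenerate* if no two edges block at the same point of a regular region. This is the definition in [12, section 3.3.2], extended to singular Laplacians, where [12, lemma 8] also relies on a unique exit.

To compare the two pivoting algorithms, note that $\mathbf L_{\mathbf t}\Delta\boldsymbol\pi=\Delta\lambda\,\mathbf q$. If $\mathbf L_{\mathbf t}$ is nonsingular, our direction is a positive multiple of the one in [12]. If it is singular, regularity forces $\Delta\lambda=0$, the vector $\Delta\boldsymbol\pi$ spans its kernel, and $\Delta\mathbf x=\mathbf 0$. Our step is then the jump of [12]. The edge that ends the jump has $c_e=0<c'_e$ and $d_e\neq0$, so the next Laplacian is nonsingular.

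On a nondegenerate instance and from the same start, the two algorithms thus pass through the same regions, and our $L$ is at most twice the number of iterations in [12]. The proof of [12, theorem 7(i)] counts one breakpoint per iteration, so Theorem 1 gives that bound.

Some pieces may be single points. The others are maximal straight parts of the curve, because a bounded one ends when an edge runs into a corner.

**Proposition 1.** *Let the instance be nondegenerate. If Algorithm 1 outputs $L_0$ pieces of positive length, and $m_0$ edges sit at a corner after step 1, then $L\le2(L_0+m_0)$.*

**Proof.** Suppose that $e$ is pivoted at $\mathbf p\in R_{\mathbf t}$ with $c_e>0$. Let $R_{\mathbf t'}$ be the first later region in which, at $\mathbf p$, either $e$ blocks or no edge does. No other edge blocks at $\mathbf p$ in either region. Since $c_ed_e\ne0$, Lemma 6 and (5) force $d_ed_e'>0$. Hence $e$ does not block in $R_{\mathbf t'}$, and the next move takes it off its corner.

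One segment at each corner is sloped, so each stay of an edge at a corner causes at most two pivots. Apart from the $m_0$ initial stays, exactly one stay begins at the end of each of the $L_0-1$ bounded pieces of positive length. Thus $L-1\le2(m_0+L_0-1)$. □

In particular, $L=\mathcal O(L_0)$ if no two edges are ever at corners simultaneously. In general, the term $m_0$ cannot be dropped, either for our algorithm or for that of [12].

**Example 1.** Let $W_0$ be an edge $(u_0,w_0)$, and obtain $W_j$ from $W_{j-1}$ by adding the directed cycle $u_j,w_{j-1},w_j,u_{j-1},u_j$. The edge $e_j=(u_j,w_{j-1})$ has marginal cost $\max\{x,2x\}$, and all other edges have marginal cost $x$, on all of $\mathbb R$. Send $\lambda$ units from $u_h$ to $w_h$ in $W_h$.

Fix a region and consider its direction. If flow crosses $W_j$ from $u_j$ to $w_j$, then $e_j$ carries positive flow. If the slope chosen for $e_j$ is $1$, the bridge is balanced and $W_{j-1}$ carries nothing. If it is $2$, flow crosses $W_{j-1}$ from $u_{j-1}$ to $w_{j-1}$. Only the outermost $e_j$ of slope $1$ blocks, so the instance is nondegenerate. Started with all slopes equal to $1$, both algorithms pivot $h$ times at the origin, although the solution curve is a single ray.

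Finally, Theorem 2 remains output-polynomial if only the bends of the total flow are counted.

**Proposition 2.** *If the functions $F_e$ have $N$ breakpoints in total, and $\Lambda$ is the union of $L_z$ closed intervals on which the optimal total flow is affine, then $L^*\le(N+1)L_z$.*

**Proof.** On each interval, choose an affine optimal $\mathbf x$ as in Remark 1. Cut the interval at the at most $N$ values where a nonconstant $z_e$ passes a breakpoint. In the interior of each part, every $x_i$ is constant or stays strictly inside one quadratic part of $F_i$. Hence $\{x_i\}\times\partial F_i(x_i)$ stays within one segment. The part therefore lies in one closed range $I_{\mathbf t}$, and a single piece in $R_{\mathbf t}$ covers it. □
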